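# Gaussian optimal transport with a prior: A proof by change of prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Georgiou and Pavon showed that the zero-noise limit of a Gaussian Schrödinger bridge solves the fluid dynamic optimal transport problem with a linear prior. We give a short proof that uses no closed form for the solution of the Riccati equation or for the intermediate covariances. It rests on one completion of squares, which replaces the given prior by an equivalent one. From this identity we read off that: a) the Riccati solution has no finite escape time; b) the new prior already carries the initial covariance to the final one; c) only the mean remains to be steered, so that optimality follows from Jensen's inequality. The competing flows are arbitrary weak solutions of the continuity equation.

## I. Introduction

In the formulation of Benamou and Brenier [1], optimal mass transport (OMT) asks for the flow of least kinetic energy between two densities. Chen, Georgiou and Pavon [2] introduced a version in which only the deviation from a "prior" velocity field is charged. For a linear prior and Gaussian marginals, they proved that an optimal field is obtained by setting the noise intensity to zero in their formulae for the Schrödinger bridge [2, Theorem 8.1].

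Their proof proposes closed forms for the solution of a Riccati equation and for the state covariance, and relies on a long, omitted computation to check a Lyapunov equation. It then verifies a Hamilton–Jacobi equation. The same method is used in [3] for systems with an input matrix. That paper also reduces the problem to Brenier's theorem (see also [4]) and recovers the feedback by a Hopf–Lax formula and a Legendre transform argument. In [5], the zero-mean case is obtained as a limit from two coupled Riccati equations.

The shortest earlier route known to us is to put the noise equal to zero in Lemmas 1–4 of Liu and Tsiotras [6]. One solves the Riccati equation in closed form, shows that the matrix inverted in that formula stays nonsingular, and computes the closed-loop transition matrix at all times. This gives the final covariance. A separate completion of squares gives optimality among controlled processes with zero-mean marginals. Nonzero means and general solutions of the continuity equation must then be added.

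Our aim is to show that the completion of squares, which that route needs in any case, makes its first three steps unnecessary. The same identity reduces the treatment of the means to Jensen's inequality. No Hamilton–Jacobi equation has to be checked, and no theorem of optimal transport is used.

The ingredients are known, and what we contribute is the shorter argument. Identity (8) and the minimum energy formula (1) are classical [7]. Inequality (3) is a form of the Gramian monotonicity used in [3], [5], [6]. The change of prior is the deterministic counterpart of the fact that the controlled and uncontrolled diffusions share their bridges [8]. Our use of (14) amounts to a quadratic case of the Hopf–Lax formula, compare [3, Proposition 3], and (15) also follows from [6, Lemma 3]. The cutoff argument in Section III-A is of a standard kind, compare [9, Section 8.1]. It only justifies an integration by parts for which [2] assumes decay at infinity.

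Section II recalls the minimum energy formula. Section III states the transport problem and describes the change of prior. The theorem is proved in Section IV, and Section V gives an example.

## II. Background on minimum energy control

Let $A(t)$, $0\le t\le1$, be a continuous $n\times n$ matrix function with state transition matrix $\Phi(t,s)$. With a prime for the transpose, set, for $0<t\le 1$,
$$
\Phi_t=\Phi(t,0),\qquad M_t=\int_0^t\Phi(t,s)\Phi(t,s)'\,ds>0,\qquad G_t=\Phi_t'M_t^{-1}.
$$
Let $c_t(x,y)$ be the least value of $\int_0^t\|\dot\xi-A\xi\|^2ds$ over absolutely continuous paths with $\xi(0)=x$ and $\xi(t)=y$. Then
$$
c_t(x,y)=(y-\Phi_tx)'M_t^{-1}(y-\Phi_tx), \tag{1}
$$
and the unique minimizing input $u=\dot\xi-A\xi$ is
$$
u(s)=\Phi(t,s)'M_t^{-1}(y-\Phi_tx). \tag{2}
$$
Indeed, an input joins $x$ to $y$ exactly when $\int_0^t\Phi(t,s)u(s)\,ds=y-\Phi_tx$. The input (2) does so, has energy (1), and is orthogonal in $L^2$ to the difference of any two inputs that do so.

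A path that reaches the origin at time $t$ can rest there at no cost. Hence
$$
c_t(x,0)\ge c_1(x,0). \tag{3}
$$

## III. Optimal transport with a linear prior

### A. The fluid dynamic problem

Let $\rho_0,\rho_1$ be probability densities on $\mathbb R^n$ with finite second moments. Given a flow of probability densities $\rho(\cdot,t)$, write $\mathbb E_tf=\int f(x,t)\rho(x,t)\,dx$. The OMT problem with prior velocity field $A(t)x$ is to minimize
$$
J_A(\rho,v)=\frac12\int_0^1\mathbb E_t\|v-Ax\|^2\,dt \tag{4}
$$
subject to
$$
\partial_t\rho+\nabla\cdot(v\rho)=0,\qquad \rho(\cdot,0)=\rho_0,\qquad\rho(\cdot,1)=\rho_1. \tag{5}
$$
The field $v$ need only be measurable, with $v\rho$ locally integrable. The continuity equation is understood in the usual weak sense:
$$
\mathbb E_tf-\mathbb E_0f=\int_0^t\mathbb E_s[\partial_sf+v\cdot\nabla f]\,ds,\qquad 0\le t\le1, \tag{6}
$$
for every compactly supported $C^1$ function $f$ on $\mathbb R^n\times[0,1]$. Pairs of infinite cost play no role, so we call $(\rho,v)$ *admissible* if it satisfies (5) and $J_A(\rho,v)<\infty$.

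We shall need (6) for quadratic $f$. Fix an admissible pair and put
$$
f_R(x)=\int_0^{\|x\|^2}(1-r/R)_+\,dr .
$$
This function is constant outside a ball. Since the total mass is one at all times, (6) applies to it. With $K=1+2\max_t\|A(t)\|$,
$$
v\cdot\nabla f_R\le\big(1-\|x\|^2/R\big)_+\big(K\|x\|^2+\|v-Ax\|^2\big)\le Kf_R+\|v-Ax\|^2 .
$$
Gronwall's inequality, followed by monotone convergence as $R\to\infty$, gives $\mathbb E_t\|x\|^2\le e^K(\mathbb E_0\|x\|^2+2J_A)$. Thus $1+\|x\|^2+\|v\|^2$ is integrable against $\rho\,dx\,dt$.

Now let $f$ be quadratic in $x$ with $C^1$ coefficients. Apply (6) to $f(x,t)\chi(x/R)$, where $\chi$ is smooth, compactly supported and equal to one near the origin. For $R\ge1$, the integrands on the left are bounded by a fixed multiple of $1+\|x\|^2$, and the one on the right by a fixed multiple of $1+\|x\|^2+\|v\|^2$. Dominated convergence proves the following.

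**Proposition 3.1.** *For an admissible pair, (6) holds whenever $f$ is a polynomial of degree at most two in $x$ with coefficients in $C^1[0,1]$.*

### B. Changing the prior

Let $\Pi$ be a symmetric solution, on an interval $[0,t]$ with $0<t\le1$, of the Riccati equation
$$
\dot\Pi+A'\Pi+\Pi A-\Pi^2=0. \tag{7}
$$
Put $\hat A=A-\Pi$, and let $\hat\Phi,\hat M,\hat c$ be the objects of Section II formed with $\hat A$ in place of $A$. For $f(x,s)=x'\Pi(s)x$ and any vector $v$, equation (7) gives
$$
\partial_sf+v\cdot\nabla f=\|\Pi x\|^2+2(v-Ax)'\Pi x=\|v-\hat Ax\|^2-\|v-Ax\|^2. \tag{8}
$$
Integrate (8) along a path $\xi$ from $x$ to $y$, taking $v=\dot\xi$. The two energies of the path differ by $y'\Pi(t)y-x'\Pi(0)x$, and hence so do their minima.

If $t=1$, Proposition 3.1 also lets us insert (8) into (6). This gives $2J_{\hat A}-2J_A=\mathbb E_1f-\mathbb E_0f$, where the right side is fixed by $\rho_0$ and $\rho_1$. The two priors are therefore equivalent in the following sense.

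**Proposition 3.2.** *If $\Pi$ is a symmetric solution of (7) on $[0,t]$, then*
$$
\hat c_t(x,y)=c_t(x,y)+y'\Pi(t)y-x'\Pi(0)x. \tag{9}
$$
*If $t=1$, then $J_{\hat A}-J_A$ takes the same finite value on all admissible pairs.*

## IV. Gaussian case

Let $\rho_0,\rho_1$ be normal densities with means $m_0,m_1$ and covariances $\Sigma_0,\Sigma_1>0$. Define
$$
S=\Sigma_0^{-1/2}\big(\Sigma_0^{1/2}G_1\Sigma_1G_1'\Sigma_0^{1/2}\big)^{1/2}\Sigma_0^{-1/2}.
$$
We use only the two properties
$$
S=S'>0,\qquad S\Sigma_0S=G_1\Sigma_1G_1'. \tag{10}
$$
Let $\Pi$ be the solution of (7) with
$$
\Pi(0)=\Phi_1'M_1^{-1}\Phi_1-S. \tag{11}
$$
This is the function denoted by $\Pi_0$ in [2]. It is symmetric, because $\Pi'$ solves the same initial value problem. The zero-noise process of [2] is
$$
\dot x(t)=\tilde v(x(t),t),\qquad x(0)\sim\rho_0,\qquad \tilde v(x,t)=(A(t)-\Pi(t))x+m(t), \tag{12}
$$
where
$$
m(t)=\hat\Phi(1,t)'\hat M_1^{-1}(m_1-\hat\Phi_1m_0). \tag{13}
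$$
Comparison with (2) shows that $m$ is the minimum energy input that steers $m_0$ to $m_1$ under the prior $\hat A$.

**Theorem 4.1** ([2, Theorem 8.1]). *The solution $\Pi$ of (7), (11) exists on all of $[0,1]$. If $\tilde\rho(\cdot,t)$ denotes the density of $x(t)$ in (12), then $(\tilde\rho,\tilde v)$ minimizes (4) subject to (5).*

*Proof.* Let $t>0$ be any time up to which $\Pi$ exists. By (11), $x'\Pi(0)x=c_1(x,0)-x'Sx$. Substituting this into (9) and expanding (1), we obtain
$$
\hat c_t(x,y)=\big[c_t(x,0)-c_1(x,0)\big]+x'Sx-2x'G_ty+y'\big(\Pi(t)+M_t^{-1}\big)y. \tag{14}
$$
The left side is nonnegative and vanishes when $y=\hat\Phi_tx$. The bracket is nonnegative by (3). We establish in turn i) existence, ii) the final marginal and iii) optimality.

i) Taking first $x=0$ and then $x=\hat\Phi_t^{-1}y$ in (14) gives
$$
0\le y'\big(\Pi(t)+M_t^{-1}\big)y\le\max_x\,\{2x'G_ty-x'Sx\}=y'G_t'S^{-1}G_ty .
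$$
Since $M_t^{-1}$ and $G_t$ are continuous on $(0,1]$, the symmetric matrix $\Pi(t)$ cannot blow up at any time in $(0,1]$. The local solution therefore extends to $[0,1]$.

ii) At $t=1$ the bracket in (14) is identically zero. Each point with $y=\hat\Phi_1x$ minimizes $\hat c_1$, so the gradient in $x$, namely $2Sx-2G_1y$, vanishes there. Hence
$$
G_1\hat\Phi_1=S, \tag{15}
$$
and (10) yields $\hat\Phi_1\Sigma_0\hat\Phi_1'=\Sigma_1$.

In (12), $x(t)$ equals $\hat\Phi_tx(0)$ plus a deterministic vector, so it is a nondegenerate Gaussian vector. At $t=1$ its covariance is $\Sigma_1$, as just shown, and its mean is $m_1$ by the choice of $m$. The chain rule gives (6), and the cost is finite because $\tilde v$ is affine with continuous coefficients. Thus $(\tilde\rho,\tilde v)$ is admissible.

iii) By Proposition 3.2, it suffices to compare the costs $J_{\hat A}$. Let $(\rho,v)$ be admissible. By Proposition 3.1, its mean $\mu(t)=\mathbb E_tx$ is an absolutely continuous path from $m_0$ to $m_1$, with $\dot\mu=\mathbb E_tv$ almost everywhere. Jensen's inequality and the minimality of $m$ give
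$$
2J_{\hat A}(\rho,v)\ge\int_0^1\|\dot\mu-\hat A\mu\|^2dt\ge\int_0^1\|m\|^2dt=2J_{\hat A}(\tilde\rho,\tilde v). \tag{16}
$$
∎

**Remark 4.2.** The argument also gives uniqueness. Equality in (16) forces $v-\hat Ax=m$, that is $v=\tilde v$, almost everywhere with respect to $\rho\,dx\,dt$. Let $T_t$ be the affine flow of $\tilde v$. Testing (6) with $g\circ T_t^{-1}$, for compactly supported $C^1$ functions $g$, then shows that $\rho=\tilde\rho$.

**Remark 4.3.** Identity (14) also displays the link with Schrödinger bridges. Step i) and (15) hold for any symmetric $S>0$ in (11). Setting $t=1$ and $y=0$ in (14) gives $\hat\Phi_1'\hat M_1^{-1}\hat\Phi_1=S$, and so $G_1\hat M_1G_1'=S$ by (15). If independent noise $\sqrt\epsilon\,dw$ is added to (12), the final covariance becomes $\hat\Phi_1\Sigma_0\hat\Phi_1'+\epsilon\hat M_1$. This equals $\Sigma_1$ exactly when
$$
S\Sigma_0S+\epsilon S=G_1\Sigma_1G_1' .
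$$
The positive definite solution, inserted into (11), gives the initial value $\Pi_\epsilon(0)$ of the bridge in [2, Section VIII]. Condition (10) is the case $\epsilon=0$.

## V. Example: Overdamped particles in a quadratic potential

Take $A=-aI$ with $a>0$, and $\Sigma_0=\Sigma_1=I$. The planar case with $a=3$ is treated numerically in [2]. Here $S=G_1=(a/\sinh a)I$. Equations (7) and (11) become $\frac{d}{dt}\hat A=a^2I-\hat A^2$ and $\hat A(0)=-a\tanh(a/2)I$. Therefore
$$
\hat A(t)=a\tanh\big(a(t-\tfrac12)\big)I,\qquad
\hat\Phi_t=\frac{\cosh\big(a(t-\frac12)\big)}{\cosh(a/2)}\,I,\qquad
m(t)=\frac{a\,(m_1-m_0)}{2\sinh(a/2)\cosh\big(a(t-\frac12)\big)}.
$$
The original prior contracts the cloud of particles throughout. The equivalent prior contracts it until $t=\frac12$ and then restores its initial spread. The remaining input $m(t)$ is the same for every particle and only moves the center.

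## References

Numbered statements in [2], [3], [6] refer to the arXiv versions.

[1] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, pp. 375–393, 2000.

[2] Y. Chen, T. T. Georgiou and M. Pavon, "On the relation between optimal transport and Schrödinger bridges: A stochastic control viewpoint," *J. Optim. Theory Appl.*, vol. 169, pp. 671–691, 2016; arXiv:1412.4430.

[3] Y. Chen, T. T. Georgiou and M. Pavon, "Optimal transport over a linear dynamical system," *IEEE Trans. Automat. Control*, vol. 62, 2017; arXiv:1502.01265.

[4] A. Hindawi, J.-B. Pomet and L. Rifford, "Mass transportation with LQ cost functions," arXiv:1105.4037, 2011.

[5] Y. Chen, T. T. Georgiou and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part III," arXiv:1608.03622, 2016.

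[6] F. Liu and P. Tsiotras, "Optimal covariance steering for continuous-time linear stochastic systems with additive noise," arXiv:2206.11201, 2022.

[7] R. W. Brockett, *Finite Dimensional Linear Systems*. Wiley, 1970.

[8] Y. Chen, T. T. Georgiou and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part I," *IEEE Trans. Automat. Control*, vol. 61, pp. 1158–1169, 2016.

[9] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
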